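# The Resolution Limit of Multichannel Blind Deconvolution: A Sharp Law for Microscopy with Blinking Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many frames are needed to super-resolve a specimen from images of blinking point sources, when the kernel is unknown and band-limited and the spots overlap. In dimension $d\in\{1,2\}$, at source density $\lambda$, exceeding the diffraction limit by a factor $R$ takes
$$\exp\Big((1+o(1))\min\big\{R\log(\lambda R),\ \omega_d\,\lambda\log^d R\big\}\Big)$$
noiseless frames, as $\lambda$ and $R$ grow and the tolerated error shrinks. Here $\omega_1=2$ and $\omega_2=\pi$. The first term is the cost of imaging by cumulants (SOFI). The second is the waiting time for an isolated source, on which localization (STORM) relies. No method improves on the smaller exponent, even with a known kernel, and an explicit blind estimator attains it. With Gaussian noise of any level, we determine the exponent up to a constant factor.

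## 1 Introduction

Consider $p$ frames
$$y_i=a\circledast x_i+\sigma\zeta_i,\qquad i=1,\dots,p,\tag{1}$$
where $a$ is an unknown kernel, $\zeta_i$ is noise, and each $x_i$ is a random collection of point sources drawn from one specimen. The kernel of a microscope is band-limited, so the mean frame contains no frequency of the specimen beyond the diffraction limit. The randomness of the sources is used in two ways to go further.

- **Localization.** STORM and PALM [RBZ06, B+06] locate sources that happen to be isolated. Such sources become rare as the density grows.
- **Fluctuation imaging.** SOFI [D+09] computes cumulants across frames. It tolerates overlap, but high cumulants are hard to estimate.

Qu, Li and Zhu [QLZ19] proposed multichannel sparse blind deconvolution (MCS-BD) as a way to handle both overlapping spots and an unknown kernel. Their theory assumes an invertible kernel and sources on the pixel grid. They leave open sources on a finer grid, structure shared between frames, and noise. These problems lead to a basic question: *when spots overlap and the kernel is unknown, how far beyond the diffraction limit can any method see?*

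| | [QLZ19], [SC19] | [KD20] | This paper |
|---|---|---|---|
| Kernel | unknown, invertible | known, Gaussian | unknown, band-limited |
| Sources | on a grid of $n$ pixels | two | dense, off the grid |
| Target | kernel and inputs | their separation | kernel and specimen |
| Result | $\widetilde O(n^5)$, $\widetilde O(n^{4.5})$ frames suffice | Fisher information bounds | matching bounds on $\log p$ |

*Table 1: Comparison with the closest results.*

**Prior work.** The MCS-BD guarantees in [LB18, QLZ19, SC19] search for an inverse filter, which a band-limited kernel does not have. Off-grid recovery by convex programming assumes separated sources [CF14], and its blind version also assumes a known subspace for the kernel [Chi16]. Statistical limits for fluctuation imaging have been studied through the Fisher information for a few sources [KD20, V+20].

**Contributions.** We answer the question for dense sources on the line and in the plane.

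> The optimal number of frames has the same exponent as the cheaper of two strategies: estimating cumulants, and waiting for isolated sources. Not knowing the kernel does not change this exponent.

We also show that at fixed resolution, cumulants are optimal up to a constant factor in the number of frames.

**Organization.** Section 2 gives the model. Section 3 states the results and the main steps. Section 4 discusses related work and open problems. All proofs are in the appendices.

## 2 Problem Formulation

### 2.1 Assumptions and Intrinsic Properties

Let $d\in\{1,2\}$. The field of view is $\mathbb T=(\mathbb R/n\mathbb Z)^d$, with frequencies $\Gamma=(2\pi/n)\mathbb Z^d$ and Fourier coefficients $\hat f(k)=\int_{\mathbb T}f(t)e^{-ik\cdot t}dt$. We choose units in which the pass band is $\Omega=\{k\in\Gamma:|k|<1\}$. Let $\mathcal B$ be the space of real trigonometric polynomials with spectrum in $\Omega$. Pixels at the Nyquist rate determine an element of $\mathcal B$.

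**Assumptions.** Fix a constant $A\ge2$. The frames are independent and satisfy the following.

1. *Band-limited kernel.* We have $a\in\mathcal B$, $\hat a(0)=1$, and $A^{-1}(1-|k|)^2\le|\hat a(k)|\le1$ on $\Omega$. The phases are arbitrary. The Airy kernel is an example.
2. *Random sources.* We have $x_i=\sum_jg_{ij}\delta_{t_{ij}}$, where the positions form a Poisson process of intensity $\lambda\rho(t)$. The specimen $\rho:\mathbb T\to[0,1]$ is any measurable function with $\int\rho\ge1$. This is the limit of Bernoulli activation on ever finer grids.
3. *Random brightness.* The $g_{ij}$ are i.i.d. from a fixed law $\nu$ on $[0,A]$ with mean one and a Riemann integrable density.
4. *Noise.* Each $\zeta_i$ is an independent standard Gaussian vector in $(\mathcal B,L^2)$, and $\sigma\ge0$.

**Intrinsic symmetry.** Translating $a$ and $\rho$ in opposite directions preserves the law of the frames. Recovery is therefore up to a shift.

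### 2.2 A Minimax Formulation

At high density a frame has more sources than measurements, so the target is the specimen rather than the individual $x_i$. The ideal image with resolution gain $R$ is
$$\rho_R(t)=n^{-d}\sum_{\xi\in\Gamma,\ |\xi|\le R}\hat\rho(\xi)e^{i\xi\cdot t}.$$
An estimate $\tilde\rho$ *succeeds* if $\inf_\tau\|\tilde\rho-\rho_R(\cdot+\tau)\|_\infty\le\varepsilon$. Let $p_\star$ be the least number of frames with which some estimator succeeds with probability at least $3/4$, for every admissible $(a,\rho)$. The parameters $A,n,\lambda,\sigma$ are known.

## 3 Main Results and Analysis

Let $\omega_d$ be the volume of the unit ball, and put
$$\mathcal E=\min\{R\log(\lambda R),\ \omega_d\lambda\log^dR\},\qquad \mathcal N=R\log(1+\sigma^2R).$$

**Theorem 3.1 (Resolution law).** *For every $\eta>0$ there is $C=C(A,\nu,\eta)$ with the following property. If $\lambda,R\ge C$, $\ \log^2R\le n\le R^A$ and $R^{-A}\le\varepsilon\le1/C$, then for every $\sigma\ge0$,*
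$$\max\{(1-\eta)\mathcal E,\ \mathcal N/C\}\ \le\ \log p_\star\ \le\ (1+\eta)\mathcal E+C\mathcal N.$$
*The lower bound holds for each admissible kernel, even when it is known. The upper bound is attained by an explicit estimator that knows neither $a$ nor $\nu$.*

**Remark 1.**

- *Sharpness.* We always have $\log p_\star\asymp\mathcal E+\mathcal N$. The leading constant is sharp whenever $\mathcal N=o(\mathcal E)$.
- *The two terms.* The first term comes from cumulants of order about $R$. For the second, a ball of radius $\log R$ is empty with probability $\exp(-\omega_d\lambda\log^dR)$ at density $\lambda$. A gap of this radius lets a band-limited filter suppress the surrounding sources by a factor $R$.
- *Line versus plane.* Fix a large $\lambda$ and let $\sigma=0$. On the line, $p_\star=R^{(2\pm2\eta)\lambda}$. In the plane, $p_\star=\exp((1\pm\eta)\pi\lambda\log^2R)$, so no polynomial number of frames suffices.
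- *Other detectors.* By data processing, the bound $(1-\eta)\mathcal E$ also holds with photon noise or coarse pixels.

For a fixed gain, the number of frames can be found up to a constant factor.

**Theorem 3.2 (Cumulants are optimal at fixed gain).** *Fix $n\ge10$, $R$, $\sigma$ and $\varepsilon\le1/12$. Let $r$ be the least integer such that every $\xi\in\Gamma$ with $|\xi|\le R$ is a sum of $r$ elements of $\Omega$. If $r\ge3$, then $p_\star\asymp\lambda^{r-2}$ as $\lambda\to\infty$, and sample cumulants attain this rate.*

For noninteger $R$ and large $n$, we have $r=\lceil R\rceil$.

**Conventions.** Except in Appendix F, we work under the hypotheses of Theorem 3.1. We fix a small $\eta$ with $1/\eta$ an integer, and prove the theorem with $O(\eta)$ in place of $\eta$. Constants $c,C$ may depend on $(A,\nu,\eta)$, while those in $O(\eta)$ are absolute. The notation $o(1)$ refers to $\min\{\lambda,R\}\to\infty$. We write $\ell=\log R$, $\Theta=\lambda R(1+\sigma)$ and $\langle f,g\rangle=\int fg$, without conjugation.

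### 3.1 The geometry behind the lower bound

A source is hard to locate if the other sources can imitate its motion by changing their brightness. By duality, they can do so unless some band-limited function is large near that source and small at all the others. The first proposition says that such a function is large on a set of large volume.

**Proposition 3.3 (Remez inequality at complex points).** *Let $f:\mathbb R^d\to\mathbb C$ have spectrum in $\{|k|\le\gamma\}$ and satisfy $f(t)=O(|t|^{-3})$. If its entire extension has $|f(t_0+ise_1)|\ge e^U$ with $U>0$, then*
$$|\{t\in\mathbb R^d:|f(t)|>1\}|\ \ge\ \omega_d\gamma^{-d}\,U^{d-1}(U-\gamma|s|).$$

For $w\in\mathcal B$, $h\ge0$ and a finite set $S\subset\mathbb T$, define
$$\|w\|_h=\sup_{t\in\mathbb T,\,|s|\le h}|w(t+ise_1)|,\qquad K_h(S)=\sup\Big\{\|w\|_h:\ w\in\mathcal B,\ \sum_{t\in S}w(t)^2\le1\Big\}.$$

**Proposition 3.4 (Random sampling).** *Let $U=(1-\eta)\ell$. There is a constant $\mu_0$ such that a Poisson process $S$ of intensity $\mu_0$ satisfies, for $0\le h\le U$,*
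$$\mathbb P\big(K_h(S)>12e^U\big)\le\exp\big(-\omega_d\mu_0U^d(1-h/U-4\eta)\big).$$

Next we turn imitation into a statistical bound. For $v$ in the complexification $\mathcal B_{\mathbb C}$, put $\|v\|_h^*=\sup\{|\langle w,v\rangle|:w\in\mathcal B,\ \|w\|_h\le1\}$. Call a random vector $X\in\mathcal B$ an *$(h,Q)$-layer* if for each $v\in\mathcal B_{\mathbb C}$ there is a function $\Sigma_v$ of $X$ such that
$$\mathbb E\,\partial_vF(X)=\mathbb E[F(X)\Sigma_v]\ \text{ for all }F\in C_b^1,\qquad \|\Sigma_v\|_{L^2}\le Q\|v\|_h^*.$$

Let $R_0$ be the largest multiple of $2\pi/n$ not exceeding $R$. Our hard specimens are the gratings
$$\rho_\theta(t)=1-3\varepsilon+3\theta\varepsilon\cos(R_0t_1),\qquad0\le\theta\le1.\tag{2}$$

**Proposition 3.5 (Layers hide fine detail).** *Take $\hat a=1$ on $\Omega$. Suppose that under each $\rho_\theta$ there are a σ-field $\mathcal G$ and a $\mathcal G$-measurable $H\ge0$, whose law does not depend on $\theta$, with the following property. Given $\mathcal G$, on $\{H>0\}$, the frame is a sum of $r+1$ independent vectors, of which $r$ are $(H,\eta R/A)$-layers. Then*
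$$p_\star(1+\log p_\star)\ge c(\lambda n^d\delta)^{-2},\qquad\text{where}\quad\delta^2=\mathbb E\big(e^{-(1-2\eta)RH}+e^{-r}\big)^2.$$

**Remark 2.** When $\lambda$ is near $R$, we will see that $H\approx x\ell$ has probability at most about $e^{-(1-x)\omega_d\lambda\ell^d}$. Such a frame carries information at most about $e^{-2xR\ell}$. The total exponent is affine in $x\in[0,1]$, so an endpoint is best. This is why combining the two strategies cannot improve the exponent.

### 3.2 From reweighting to optimal estimation

The estimator uses two independent batches of $p$ frames.

**Phase 1: Calibrating the kernel.** We use the shift symmetry to make $\hat a(2\pi e_j/n)>0$ for $j\le d$. Third cumulants then determine the kernel.

**Proposition 3.6.** *If $p\ge\Theta^C$, then with probability $0.99$ the first batch gives estimates of $\hat\rho(0)$, and of every $\hat a(k)$ with $|k|\le1-\eta$, with error at most $\Theta^C/\sqrt p$.*

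**Phase 2: Reweighting the frames.** For a complex $w$ with spectrum in $\{|k|\le1-\eta\}$, define $u$ by $\hat u(k)=\hat w(k)/\hat a(-k)$. Then $\langle u,a\circledast x\rangle=\langle w,x\rangle$. Give each frame the weight $e^{\langle u,y\rangle}$. The weighted mean of the total brightness is
$$M(w)=\frac{\mathbb E[\hat y(0)e^{\langle u,y\rangle}]}{\mathbb E\,e^{\langle u,y\rangle}}=\lambda\int\rho\,\mathbb E[ge^{gw}]+\sigma^2\int w.\tag{3}$$
The cost of estimating it is governed by
$$V(w)=\log\frac{\mathbb E|e^{\langle u,y\rangle}|^2}{|\mathbb E\,e^{\langle u,y\rangle}|^2}=\lambda\int\rho\,\mathbb E|e^{gw}-1|^2+\sigma^2\|u\|_{L^2}^2.\tag{4}$$

Fix an integer $r\ge2$ and windows $B,D\ge0$. Write each target frequency, $|\xi|\le R$, as $\xi=\sum_jr_jk_j$ with at most four terms, where the $r_j$ are positive integers with sum $r$, $k_j\in\Gamma$, and $|k_j|\le R/r+9/n$. To do so, round the points $m\xi/r$, $0\le m\le r$, down to $\Gamma$ and take successive differences. The *probe* for $\xi$ is
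$$w(t)=\alpha\Big[-D(t-\tau)+B(t-\tau)\sum_j\frac{r_j}{r}e^{i(\phi_j-k_j\cdot t)}\Big],\tag{5}$$
where $\alpha\in[0,3]$, $\tau\in\mathbb T$ and $\phi_j\in[0,2\pi]$ are independent and uniform. Averaging over probes isolates one Fourier coefficient:
$$J_\xi:=\mathbb E_{\alpha,\tau,\phi}\big[e^{-i\sum r_j\phi_j}M(w)\big]=\lambda\,\pi_\xi\,Z\,\hat\rho(\xi),\tag{6}$$
where
$$\pi_\xi=r!\prod_j\frac{(r_j/r)^{r_j}}{r_j!},\qquad Z=\frac1{n^d\,r!}\int\mathbb E\big[g\,e^{-\alpha gD}(\alpha gB)^r\big].$$

The unknown law $\nu$ enters only through $Z$, which cancels in $\hat\rho(\xi)=\hat\rho(0)J_\xi/(\pi_\xi J_0)$. The estimator evaluates this ratio. It uses the Phase 1 estimates, replaces (3) by a truncated ratio of sample means over the second batch, and replaces (6) by an average over $p$ random probes.

**Proposition 3.7.** *Suppose $r\le CR$ and every probe has spectrum in $\{|k|\le1-\eta\}$, $\operatorname{Re}w\le C$, $\|w\|_\infty\le CR$ and $V(w)\le V_*$. Then the estimator succeeds with probability at least $3/4$ once*
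$$\log p\ge V_*+2\log_+(1/Z)+C\log\Theta.$$

**Proposition 3.8.** *There are two choices of $(r,B,D)$ that satisfy these hypotheses, with $V_*+2\log_+(1/Z)$ at most*
$$\text{(i)}\ \ (1+O(\eta))R\log\big(R\max\{R,\lambda+\sigma^2\}\big),\qquad\text{(ii)}\ \ (1+O(\eta))\omega_d\lambda\ell^d+C\mathcal N.$$

**Remark 3.** Choice (i) has $D=0$ and extracts a cumulant. In choice (ii), the weights suppress every frame that has a source in a punctured ball of radius about $\log R$ around $\tau$. No source has to be detected or fitted.

## 4 Discussion and Conclusion

### 4.1 Relation to the literature

**Limits of super-resolution.** Moitra [Moi15] and Chen and Moitra [CM21] study separation thresholds for a static set of sources. Small [Sma09] studies the trade-off between overlap errors and acquisition rate in localization. Mukamel and Schnitzer [MS12] bound resolution in terms of photon and emitter counts. The closest work in aim is [KD20], which compares cumulant methods with a bound valid for all estimators, for two sources. Here the number of overlapping sources is large, and overlap limits resolution even without noise.

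**Origins of the tools.** Phase 1 is the classical bispectrum recursion [LWW83]. Empirical transforms are standard for compound Poisson laws [EGS07]. The probe (5) imitates in computation what depletion [HW94] and saturated structured illumination [Gus05] do optically, and it uses a Dolph–Chebyshev window [Dol46].

The lower bound uses the sharp Remez inequality of Tikhonov and Yuditskii [TY20], a compression argument as in [CC06], the splitting of a density into smooth components as in [BC16], and Hörmander's almost analytic extension. To our knowledge, the resolution law and the optimality statement in Theorem 3.2 are new.

### 4.2 Future directions

**Moderate density.** Theorem 3.1 needs $\lambda$ above a large constant. We do not locate the density at which polynomially many frames stop being enough in the plane.

**Noise and dynamics.** We do not find the constant in front of $\mathcal N$. Our upper bound does not cover photon noise or correlation between frames.

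**Three dimensions.** Our proof of Proposition 3.3 is specific to $d\le2$. For $d=3$, a combination of the two strategies might beat both.

## References

- [B+06] E. Betzig et al. Imaging intracellular fluorescent proteins at nanometer resolution. *Science* 313, 2006.
- [BC16] V. Bally, L. Caramellino. Asymptotic development for the CLT in total variation distance. *Bernoulli* 22, 2016.
- [CC06] G. Calafiore, M. Campi. The scenario approach to robust control design. *IEEE Trans. Automat. Control* 51, 2006.
- [CF14] E. Candès, C. Fernandez-Granda. Towards a mathematical theory of super-resolution. *Comm. Pure Appl. Math.* 67, 2014.
- [Chi16] Y. Chi. Guaranteed blind sparse spikes deconvolution via lifting and convex optimization. *IEEE J. Sel. Top. Signal Process.* 10, 2016.
- [CM21] S. Chen, A. Moitra. Algorithmic foundations for the diffraction limit. *STOC*, 2021.
- [D+09] T. Dertinger et al. Fast, background-free, 3D super-resolution optical fluctuation imaging (SOFI). *PNAS* 106, 2009.
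- [Dol46] C. Dolph. A current distribution for broadside arrays which optimizes the relationship between beam width and side-lobe level. *Proc. IRE* 34, 1946.
- [EGS07] B. van Es, S. Gugushvili, P. Spreij. A kernel type nonparametric density estimator for decompounding. *Bernoulli* 13, 2007.
- [Gus05] M. Gustafsson. Nonlinear structured-illumination microscopy. *PNAS* 102, 2005.
- [HW94] S. Hell, J. Wichmann. Breaking the diffraction resolution limit by stimulated emission. *Opt. Lett.* 19, 1994.
- [KD20] S. Kurdziałek, R. Demkowicz-Dobrzański. Super-resolution optical fluctuation imaging: fundamental estimation theory perspective. arXiv:2009.01850.
- [LB18] Y. Li, Y. Bresler. Multichannel sparse blind deconvolution on the sphere. arXiv:1805.10437.
- [LP17] G. Last, M. Penrose. *Lectures on the Poisson Process.* Cambridge, 2017.
- [LWW83] A. Lohmann, G. Weigelt, B. Wirnitzer. Speckle masking in astronomy. *Appl. Opt.* 22, 1983.
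- [Moi15] A. Moitra. Super-resolution, extremal functions and the condition number of Vandermonde matrices. *STOC*, 2015.
- [MS12] E. Mukamel, M. Schnitzer. Unified resolution bounds for conventional and stochastic localization fluorescence microscopy. *Phys. Rev. Lett.* 109, 2012.
- [QLZ19] Q. Qu, X. Li, Z. Zhu. A nonconvex approach for exact and efficient multichannel sparse blind deconvolution. arXiv:1908.10776.
- [RBZ06] M. Rust, M. Bates, X. Zhuang. Sub-diffraction-limit imaging by stochastic optical reconstruction microscopy (STORM). *Nat. Methods* 3, 2006.
- [SC19] L. Shi, Y. Chi. Manifold gradient descent solves multi-channel sparse blind deconvolution provably and efficiently. arXiv:1911.11167.
- [Sma09] A. Small. Theoretical limits on errors and acquisition rates in localizing switchable fluorophores. *Biophys. J.* 96, 2009.
- [TY20] S. Tikhonov, P. Yuditskii. Sharp Remez inequality. *Constr. Approx.* 52, 2020. arXiv:1809.09726.
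- [V+20] S. Vlasenko et al. Optimal correlation order in super-resolution optical fluctuation microscopy. arXiv:2009.10042.

## Appendix A. Basic Notations and Problem Reductions

For $z\in\mathbb C^d$, let $\kappa_z\in\mathcal B_{\mathbb C}$ be the reproducing kernel, so that $\langle w,\kappa_z\rangle=w(z)$. It is entire in $z$ and real for real $z$.

For lower bounds we may take $\hat a=1$ on $\Omega$, so that $y=\sum_jg_j\kappa_{t_j}+\sigma\zeta$. Indeed, convolving such a frame with any admissible $a$, and adding independent Gaussian noise of spectrum $\sigma^2(1-|\hat a|^2)$, produces a frame for $a$.

From the definitions, $\log(\lambda R)=o(\mathcal E)$ and $\log\Theta=o(\mathcal E+\mathcal N)$. Polynomial factors will therefore be negligible.

## Appendix B. Basic Tools

**Bernstein's inequalities.** For $w\in\mathcal B$ and a real unit vector $e$, we have $\|\partial_ew\|_h\le\|w\|_h\le e^h\|w\|_\infty$. Also $\|w\|_\infty\le\|w\|_{L^2}$, because $|\Omega|\le n^d$.

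**Poisson calculus** [LP17, Chapters 3, 4, 19]. Let $\Pi$ be a Poisson process with finite intensity measure $m$.

- (P1) For bounded complex $f$, $\ \mathbb E\exp\sum_{x\in\Pi}f(x)=\exp\int(e^f-1)\,dm$. The joint cumulant of the sums of $f_1,\dots,f_j$ is therefore $\int f_1\cdots f_j\,dm$.
- (P2) For $f\ge0$, the expected sum of $f(\mathbf x,\Pi)$ over $j$-tuples $\mathbf x$ of distinct points of $\Pi$ is $\int\mathbb Ef(\mathbf x,\Pi\cup\mathbf x)\,dm^j(\mathbf x)$.
- (P3) If $m=m_0+\theta m'$ with $m'$ a finite signed measure, and $f$ is bounded, then $\frac d{d\theta}\mathbb Ef(\Pi)=\int\mathbb E[f(\Pi\cup\{x\})-f(\Pi)]\,dm'(x)$.

**Remez inequality** [TY20, Theorem 1.1]. Let a trigonometric polynomial of degree at most $N$ have modulus at most one outside a subset of $[0,2\pi)$ of measure $s<2\pi$. Then its modulus is everywhere at most $T_{2N}(\sec(s/4))$, where $T_{2N}$ is the Chebyshev polynomial.

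**Lemma B.1.** *If $\varphi:\mathbb R\to\mathbb C$ has spectrum in $[-1,1]$ and $\varphi(x)=O(|x|^{-3})$, then $\sup\log_+|\varphi|\le\frac12|\{|\varphi|>1\}|$.*

*Proof.* Let $m=|\{|\varphi|>1\}|$, which we may assume positive. The periodization of $\varphi$ with period $2\pi N$ is a trigonometric polynomial of degree at most $N$ in $x/N$. On $[-\pi N,\pi N]$, its difference from $\varphi$ tends to zero uniformly as $N\to\infty$. Hence
$$\|\varphi\|_\infty\le\lim_NT_{2N}\big(\sec(m/4N)\big)=\cosh(m/2)\le e^{m/2}.\qquad∎$$

## Appendix C. Geometry: Main Results

### Proof of Proposition 3.3

By scaling, translation and reflection, assume $\gamma=1$, $t_0=0$ and $0\le s<U$. Put $v=\log_+|f|$, and define $L$ by $|\{v>0\}|=\omega_dL^d$. We must show $U^{d-1}(U-s)\le L^d$. Lemma B.1 applies to $f$ on every real line.

First, $\max v\le L$. For $d=1$ this is the lemma. For $d=2$, every line through a maximizer meets $\{v>0\}$ in length at least $2\max v$. The integral of the distance to the maximizer over this intersection is at least $(\max v)^2$. Integrating over directions in $[0,\pi)$ gives $\pi L^2\ge\pi(\max v)^2$. This settles the case $s=0$.

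Now let $s>0$. The function $e^{iz}f(ze_1)$ is bounded and analytic in the upper half-plane, so
$$U-s\le\int_{\mathbb R}\frac{s}{\pi(x^2+s^2)}\,v(xe_1)\,dx.\tag{7}$$
For $d=1$ the right side is at most $L$, as required.

For $d=2$, apply Lemma B.1 on each line parallel to $e_2$ and integrate. This gives $\int v(xe_1)\,dx\le\pi L^2/2$. Under this constraint and $0\le v\le L$, the right side of (7) is largest for $v=L\mathbf 1_{|x|\le\pi L/4}$. Put $\beta=\arctan(\pi L/4s)$. Then $U-s\le2\beta L/\pi$ and $s=\frac{\pi L}4\cot\beta$, so
$$U(U-s)\le L^2\big[(2\beta/\pi)^2+\tfrac12\beta\cot\beta\big]\le L^2.$$
The last step uses $\beta/\sin\beta\le\pi/2$ and $\cos\beta\le1-(2\beta/\pi)^2$ on $[0,\pi/2]$. ∎

### Proof of Proposition 3.4

Let $S$ have intensity $\mu\ge2$. Constants in this proof do not depend on $\mu$.

**Fixing a point.** If $K_h(S)>12e^U$, then some $w\in\mathcal B$ has $\|w\|_h=12e^U$ and $|w|\le1$ on $S$. By Bernstein's inequality, $|w(z_0)|\ge6e^U$ at some point $z_0=t_0+is_0e_1$ of a fixed net of the strip $|s|\le h$. The net has at most $Cn^dU\le e^{CU}$ points. So for some $\varsigma\in\{\pm1,\pm i\}$, the function $w$ lies in the compact convex set
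$$\mathcal C=\{w\in\mathcal B:\ \|w\|_h\le12e^U,\ \operatorname{Re}(\varsigma w(z_0))\ge3e^U\}.$$
We fix $(z_0,\varsigma)$ and take a union bound at the end.

**Every member of $\mathcal C$ is large on a large set.** Let $k=\lceil U\rceil+2$, and let $\mathbb B$ be the ball of radius $\varrho=ek/\eta$ about $t_0$. It embeds in $\mathbb T$ because $n\ge\ell^2$. For $w\in\mathcal C$, define on $\mathbb R^d$
$$f(t)=\tfrac13w(t)\operatorname{sinc}(\eta|t-t_0|/k)^k,\qquad\operatorname{sinc}x=\tfrac{\sin x}x.$$
This function has spectrum in the ball of radius $1+\eta$. It satisfies $|f(z_0)|\ge e^U$, and $|f|\le4e^{U-k}<1$ outside $\mathbb B$. By Proposition 3.3, $|w|>3$ on a subset of $\mathbb B$ of volume at least
$$v_0=\omega_dU^d(1-h/U-3\eta).$$

**Reducing the dimension.** Replace $w$ by its Taylor polynomial at $t_0$ of degree $k'=\lceil10\varrho\rceil$. On $\mathbb B$ the error is at most $12e^U\varrho^{k'+1}/(k'+1)!\le1$. These polynomials form a compact convex set $\mathcal P$ in a space of dimension $N\le CU^d$. Every $P\in\mathcal P$ has $|P|>2$ on a subset of $\mathbb B$ of volume at least $v_0$. On the event being bounded, some $P\in\mathcal P$ has $|P|\le2$ on $S\cap\mathbb B$.

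**Compression.** Fix a Euclidean norm on the polynomials. For finite $I\subset\mathbb B$, let $P_I$ be the unique element of least norm in $\{P\in\mathcal P:|P|\le2\text{ on }I\}$, when this set is nonempty.

Apply Helly's theorem to the slabs $\{|P(t)|\le2\}$, $t\in S\cap\mathbb B$, and the convex set $\{P\in\mathcal P:\|P\|<\|P_{S\cap\mathbb B}\|\}$. It shows that $P_{S\cap\mathbb B}=P_I$ for some $I\subset S\cap\mathbb B$ with $|I|\le N+1$. In particular, $S$ avoids $\{t\in\mathbb B:|P_I(t)|>2\}$. By (P2), such an $I$ exists with probability at most
$$\sum_{j\le N+1}\frac{(\mu|\mathbb B|)^j}{j!}e^{-\mu v_0}\le\mu^{N+1}e^{|\mathbb B|-\mu v_0}.$$

The union bound now gives $\exp(CU^d\log\mu-\mu v_0)$. Choose $\mu_0\ge2$ with $C\log\mu_0\le\eta\mu_0$. ∎

## Appendix D. Analysis of the Lower Bound

### D.1 Proof of Proposition 3.5

Suppose $y$ is a sum of independent vectors, of which $r$ are $(h,Q)$-layers. For real $F\in C_b^\infty$, put $\Phi(v)=\mathbb EF(y+v)$. Integrate by parts once in each of $j\le r$ layers. The resulting scores are independent, so Cauchy–Schwarz gives
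$$|\nabla^j\Phi(v)[v_1,\dots,v_j]|\le\|F(y+v)\|_{L^2}\prod_{l\le j}Q\|v_l\|_h^*.\tag{8}$$

**Lemma D.1.** *If $Q=\eta R/A$ and $0\le g\le A$, then*
$$\Big|\int e^{iR_0t_1}\Phi(g\kappa_t)\,dt\Big|\le\big(e^{-(1-2\eta)Rh}+e^{-r}\big)\,\mathcal I,\qquad\mathcal I=\int\|F(y+g\kappa_t)\|_{L^2}\,dt.$$

*Proof.* For $0\le s\le h$, put $\Delta=g(\kappa_{t+ise_1}-\kappa_t)$. Bernstein's inequality gives $\|\Delta\|_h^*\le As$ and $\|g\partial_{t_1}\kappa_t\|_h^*\le A$. Define
$$G(t,s)=\sum_{j<r}\frac1{j!}\nabla^j\Phi(g\kappa_t)[\Delta^{\otimes j}],\qquad I(s)=e^{-R_0s}\int e^{iR_0t_1}G(t,s)\,dt.$$
We must bound $|I(0)|$. Since $(\partial_s-i\partial_{t_1})\Delta=ig\partial_{t_1}\kappa_t$, the derivative of the sum telescopes:
$$(\partial_s-i\partial_{t_1})G=\frac{-i}{(r-1)!}\nabla^r\Phi(g\kappa_t)[\Delta^{\otimes(r-1)},g\partial_{t_1}\kappa_t].$$
Integration by parts in $t_1$ shows that $I'(s)=e^{-R_0s}\int e^{iR_0t_1}(\partial_s-i\partial_{t_1})G\,dt$. By (8),
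$$|I(h)|\le e^{-(R_0-\eta R)h}\,\mathcal I,\qquad|I'(s)|\le e^{-R_0s}\frac{(\eta R)^rs^{r-1}}{(r-1)!}\,\mathcal I.$$
The second bound integrates to at most $(\eta R/R_0)^r\mathcal I$. The lemma follows because $R_0\ge(1-\eta)R$ and $\eta$ is small. ∎

We now prove the proposition. No estimate succeeds for both $\rho_0$ and $\rho_1$. So for $p=p_\star$, the two laws of the data are at total variation distance at least $1/2$. This distance is the supremum of $|\mathbb E_1\Psi-\mathbb E_0\Psi|$ over smooth, compactly supported $\Psi:\mathcal B^p\to[0,1]$.

Fix $\Psi$ and $\theta$, and let $F_i(v)=\mathbb E_\theta[\Psi\mid y_i=v]-\mathbb E_\theta\Psi$. Put $W=\sum_iF_i(y)^2$, where $y$ is a single frame. Then $W\le p$. By orthogonality of the $F_i(y_i)$, also $\mathbb EW\le\operatorname{Var}\Psi\le1$.

Since the cosine has integral zero, (P3) gives
$$\frac d{d\theta}\mathbb E_\theta\Psi=3\varepsilon\lambda\sum_i\int\cos(R_0t_1)\,\mathbb EF_i(y+g\kappa_t)\,dt,\tag{9}$$
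where $g\sim\nu$ is independent of $y$. Apply Lemma D.1 conditionally on $(\mathcal G,g)$. Its conclusion holds trivially when $H=0$. By Cauchy–Schwarz, the $i$-th integral has modulus at most
$$\delta\Big(n^d\int\mathbb EF_i(y+g\kappa_t)^2dt\Big)^{1/2}\le\delta\Big(\frac{2n^d}\lambda\,\mathbb E[NF_i(y)^2]\Big)^{1/2}.$$
Here $N$ is the number of sources in $y$, and we used (P2) and $\rho_\theta\ge1/2$.

Use $xW\le e^x+W\log W$ with $x=N-\log\mathbb Ee^N$. This gives $\mathbb E[NW]\le1+\log p+2\lambda n^d$. Summing over $i$ and integrating over $\theta$, we obtain
$$\tfrac14\le2\lambda n^d\delta^2p\,(1+\log p+2\lambda n^d).\qquad∎$$

### D.2 Constructing layers

Let the $\beta_t$ be i.i.d. with density $\cos^2(\pi x/2)$ on $(-1,1)$. This density has Fisher information $\pi^2$.

**Lemma D.2.** *Let $b>0$.*

*(a) If $K_h(S)<\infty$, then $b\sum_{t\in S}\beta_t\kappa_t$ is an $(h,5K_h(S)/b)$-layer.*

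*(b) The vector $b\zeta$ is an $(h,2e^h/b)$-layer.*

*Proof.* (a) For $w\in\mathcal B$, we have $|\langle w,v\rangle|\le K_h(S)\|v\|_h^*(\sum_Sw(t)^2)^{1/2}$. Apply the Riesz representation theorem to the real and imaginary parts of $v$. This gives $v=\sum_Sc_t\kappa_t$ with $\|c\|_2\le\sqrt2K_h(S)\|v\|_h^*$.

Integration by parts in the $\beta_t$ yields a score of norm $\pi\|c\|_2/b$. Conditioning on the sum does not increase this norm.

(b) The Gaussian score has norm $\|v\|_{L^2}/b$, and $\|v\|_{L^2}\le\sqrt2e^h\|v\|_h^*$ by Appendix B. ∎

Let $f$ be the density of $\nu$, and put $f_b(x)=\inf_{|x'-x|<b}f(x')$. By Riemann integrability, we can fix $b>0$ with $\int f_b\ge1-\eta$. The convolution of $f_b$ with any probability law on $(-b,b)$ is at most $f$. Also $\rho_\theta\ge1-\eta$ when $\varepsilon\le\eta/6$.

Consequently, for any $q\ge1$, the marked source process has an independent summand that is a homogeneous Poisson process of intensity $(1-2\eta)\lambda$, with brightnesses
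$$g_0+\frac bq\big(\beta^{(1)}+\dots+\beta^{(q)}\big).$$
Here $g_0$ has density proportional to $f_b$, and all terms are independent.

From this summand, take $m$ independent *groups* of intensity $\mu$, where $m\mu\le(1-2\eta)\lambda$. Let $\mathcal G$ be generated by their positions. By Lemma D.2, given $\mathcal G$, a group $S$ supplies $q$ independent $(h,\eta R/A)$-layers whenever
$$K_h(S)\le c_0R/q,\qquad c_0=\eta b/(5A).\tag{10}$$
These layers are conditionally independent of everything else in the frame.

### D.3 Proof of the lower bound in Theorem 3.1

By Proposition 3.5 and Appendix A, a bound $\delta^2\le e^{-x}$ with $x\ge c\mathcal E$ implies $\log p_\star\ge(1-o(1))x$.

**Case 1: $\lambda\ge R^{1+\eta}$.** Take $r=\lceil R\log(\lambda R)\rceil$, $m=2r$, $q=1$ and $\mu=\lambda/(4r)\ge R^{\eta/2}$.

Partition $\mathbb T$ into cubes of side between $1/8$ and $1/4$. Call a group *good* if it has at least $c\mu$ points in every cube. A group fails to be good with probability at most $Cn^de^{-c\mu}=o(1)$. By Bernstein's inequality, $|w|\ge\|w\|_\infty/2$ on a cube containing a maximizer of $|w|$. So a good group satisfies
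$$K_h(S)\le Ce^h/\sqrt\mu.\tag{11}$$

Thus (10) holds with $e^h=cR\sqrt\mu$, for which $2h=(1-o(1))\log(\lambda R)$. Let $H=h$ if at least $r$ groups are good, and $H=0$ otherwise. Then $\mathbb P(H=0)\le4^ro(1)^r\le e^{-r}$. Therefore
$$\delta^2\le\exp\big(-(1-O(\eta))R\log(\lambda R)\big).$$

**Case 2: $\lambda<R^{1+\eta}$.** Take $\mu=\mu_0$, $m=\lfloor(1-2\eta)\lambda/\mu_0\rfloor$, $r=\lceil\mathcal E\rceil$ and $q=\lceil r/(\eta m)\rceil\le C\ell^d$. With $U=(1-\eta)\ell$, we have $12e^U\le c_0R/q$.

Let $H$ be the largest $h\in\{\eta U,2\eta U,\dots,U\}$ for which at least $\eta m$ groups have $K_h\le12e^U$. Let $H=0$ if there is none. When $H>0$, these groups supply at least $r$ layers.

If $H=xU$ with $x<1$, then more than $(1-\eta)m$ groups fail at $h=(x+\eta)U$. Apply Proposition 3.4 to each, with a union bound over at most $2^m$ sets of groups. This gives
$$\mathbb P(H=xU)\le\exp\big(-\omega_d\lambda\ell^d\,(1-x-O(\eta))_+\big),$$
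which is trivially true for $x=1$ as well. Summing over the $1+1/\eta$ values of $x$,
$$\delta^2\le2e^{-2r}+2\sum_x\exp\big(-\omega_d\lambda\ell^d(1-x-O(\eta))_+-2R\ell(1-3\eta)x\big).$$
In each term, the coefficients of $\omega_d\lambda\ell^d$ and $2R\ell$ are nonnegative and sum to at least $1-O(\eta)$. Moreover $R\log(\lambda R)\le(2+\eta)R\ell$. Hence $\delta^2\le e^{-(1-O(\eta))\mathcal E}$.

**Noise.** The bound $\mathcal N/C$ follows from the two cases unless $\mathcal N\ge\mathcal E$, which we now assume. Put $x=\sigma^2R$, $H=\frac14\log(1+x)$ and $r=\lfloor c\mathcal N\rfloor$. Split the noise into $r$ independent copies of $\sigma r^{-1/2}\zeta$. By Lemma D.2, each is an $(H,Q)$-layer with
$$Q^2=\frac{4re^{2H}}{\sigma^2}\le4cR^2\,\frac{\sqrt{1+x}\,\log(1+x)}x\le4cR^2.$$
For $c=\eta^2/(4A^2)$, Proposition 3.5 applies with $\delta^2\le e^{-c'\mathcal N}$. ∎

## Appendix E. Analysis of the Estimator

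### Proof of Proposition 3.6

By (P1), for $k,l,k+l\in\Omega$, the third joint cumulant of $\hat y(k),\hat y(l),\hat y(-k-l)$ is
$$c_3(k,l)=\lambda\,\mathbb E[g^3]\,\hat\rho(0)\,\hat a(k)\hat a(l)\overline{\hat a(k+l)}.$$
Also $\mathbb E\hat y(0)=\lambda\hat\rho(0)$. There are at most $\Theta^C$ such quantities, and moments of the $\hat y(k)$ up to order six are at most $\Theta^C$. By Chebyshev's inequality, with probability $0.99$ all their sample versions have error at most $\Theta^C/\sqrt p$.

When all three frequencies have norm at most $1-\eta$, we have $|c_3|\ge c$. The moduli are given by $|\hat a(k)|^2=c_3(k,0)/c_3(0,0)$. For $l=\pm2\pi e_j/n$, the phases satisfy
$$\arg\hat a(k+l)=\arg\hat a(k)-\arg c_3(k,l).$$
Each frequency in the ball is reached from $0$ by at most $n$ such steps inside the ball. Phase errors add along the path, which proves the claim. ∎

### Proof of Proposition 3.7

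**The identities.** By (P1),
$$\mathbb Ee^{\langle u,y\rangle}=\exp\Big(\lambda\int\rho\,\mathbb E[e^{gw}-1]+\frac{\sigma^2}2\int u^2\Big).$$
Differentiating in the constant direction gives (3). Applying the formula also to $2\operatorname{Re}u$ gives (4).

For (6), expand $e^{gw}$ in powers of the $e^{i\phi_j}$. The coefficient of $e^{i\sum r_j\phi_j}$ is
$$\pi_\xi\,e^{-i\xi\cdot t}\,e^{-\alpha gD(t-\tau)}(\alpha gB(t-\tau))^r/r!.$$
The term $\sigma^2\int w$ has degree at most one in these variables, so it drops out. Averaging over $\tau$ gives (6). The standard bound on the probability of a multinomial type gives $\pi_\xi\ge(r+1)^{-4}$.

**One probe.** Let $W=e^{\langle u,y\rangle}/\mathbb Ee^{\langle u,y\rangle}$, so that $\mathbb E|W|^2=e^{V(w)}$. Tilting the law of the frame by $|W|^2$ multiplies the source intensity by $e^{2g\operatorname{Re}w}\le C$ and shifts $\zeta$ by $2\sigma\operatorname{Re}u$. Hence $\mathbb E|\hat y(0)W|^2\le\Theta^Ce^{V_*}$.

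Let $m_0,m_1$ be the sample means of $W$ and $\hat y(0)W$. The ratio $m_1/m_0$ does not involve the unknown normalization of $W$. By (3), $|M(w)|\le\Theta^C$. Define $\widehat M$ as the projection of $m_1/m_0$ onto the disc of this radius, and as zero if $m_0=0$. Treating $|m_0-1|\le1/2$ and its complement separately gives
$$|\widehat M-M|\le2|m_1-M|+\Theta^C|m_0-1|.$$
Therefore $\mathbb E|\widehat M-M|\le\Theta^Ce^{V_*/2}/\sqrt p$.

**The estimated kernel.** Condition on the success of Phase 1. Using the estimated kernel amounts to using the true kernel with a probe $w'$ such that $\|w'-w\|_\infty\le\Theta^C/\sqrt p$. By (3) and (4), this changes $M$ and $V$ by at most $\Theta^C/\sqrt p\le1$. The preceding error bound therefore still holds.

**Conclusion.** Averaging over $p$ random probes adds an expected error of at most $\Theta^C/\sqrt p$. There are at most $\Theta^C$ target frequencies. By Markov's inequality, with probability $0.99$ every $J_\xi$ is estimated to within $\Theta^Ce^{V_*/2}/\sqrt p$.

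Finally, $J_0\ge\lambda Z$ and $|\hat\rho(\xi)|\le\hat\rho(0)\le n^d$. Under the stated bound on $p$, every Fourier coefficient of $\rho_R$ thus has error at most $\Theta^{-C}$, with $C$ as large as we like. Summing these errors gives uniform error at most $R^{-A}\le\varepsilon$. ∎

### Proof of Proposition 3.8

Fix a Schwartz function $\chi$ on $\mathbb R^d$ with spectrum in $\{|k|\le\eta\}$ and $0\le\chi\le\chi(0)=1$. By Bernstein's inequality, $\chi\ge1/2$ on the unit ball. Write $f^\circ=\sum_{m\in n\mathbb Z^d}f(\cdot+m)$ for periodization, which preserves band limits. Assumption 1 gives $\|u\|_{L^2}\le C\|w\|_{L^2}$ whenever $w$ has spectrum in $\{|k|\le1-\eta\}$.

**Choice (i).** Take
$$r=\Big\lceil\frac R{1-3\eta}\Big\rceil,\qquad D=0,\qquad B=s\chi^\circ,\qquad s^2=\min\Big\{1,\frac R{\lambda+\sigma^2}\Big\}.$$
The probes have spectrum within radius $1-2\eta+9/n\le1-\eta$. They satisfy $\|w\|_\infty+\|w\|_{L^2}\le Cs$. So (4) gives $V_*\le C(\lambda+\sigma^2)s^2\le CR$.

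Restrict the integral defining $Z$ to the unit ball and to $\alpha\ge1$. Since $\mathbb Eg^{r+1}\ge1$, we get $Z\ge n^{-d}(s/2r)^r$. Hence
$$V_*+2\log_+(1/Z)\le r\log(R^2/s^2)+CR,$$
which is bound (i).

**Choice (ii).** Take $r=\lceil2R/\eta\rceil$, $\gamma=(1-3\eta)/2$ and $s^2=1/(1+\sigma^2R)$. Define $L$ by $\cosh^2(\gamma L)=r$, so that $L=(1+O(\eta))\ell$. Put
$$\psi(t)=\cosh^2\!\big(\gamma\sqrt{L^2-|t|^2}\big)\,\chi(t),\qquad B=s\psi^\circ,\qquad D=s\big((1+|t|^2)\psi\big)^\circ.$$
For $|t|>L$ the hyperbolic cosine becomes a cosine. Thus $0\le\psi\le r\chi$ everywhere, and $\psi\le\chi$ for $|t|\ge L$.

The first factor of $\psi$ is entire of exponential type $2\gamma$ and bounded on $\mathbb R^d$. By the Paley–Wiener theorem, $B$ and $D$ have spectrum within radius $1-2\eta$. So the probes have spectrum within radius $1-\eta$. They also satisfy $\|w\|_\infty+\|w\|_{L^2}\le CsR$, and $\operatorname{Re}w\le0$ because $D\ge B$.

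*Bounding $V$.* The noise term in (4) is at most $C\sigma^2s^2R^2\le C\mathcal N$. For the source term, split $\mathbb T$ according to the distance from $\tau$.

- At distance less than $\sqrt L$, use $|e^{gw}-1|\le2$.
- At distance between $\sqrt L$ and $L$, we have $D\ge(1+L)B$, so $-\operatorname{Re}w\ge L|\operatorname{Im}w|$. If $|g\operatorname{Im}w|\le1$, then $|e^{gw}-1|\le1$, because $2\cos1>1$. Otherwise $|e^{gw}-1|\le1+e^{-L}$.
- At distance more than $L$, use $|e^{gw}-1|^2\le2g|w|\le CD$. The integral of $D$ over this region is at most $C$.

Together these give $V_*\le(1+o(1))\omega_d\lambda L^d+C\mathcal N$.

*Bounding $Z$.* For $|t|\le1/r$, both $B(t)/s$ and $D(t)/s$ lie within $C$ of $r$. Since $\mathbb Eg=1$ and $g\le A$, we have $\mathbb P(g\ge1/2)\ge1/(2A)$. So the event $\{g\ge1/2,\ |\alpha g-1|\le1/r\}$ has probability at least $c/r$. On this event and for these $t$,
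$$e^{-\alpha gD}\frac{(\alpha gB)^r}{r!}\ge e^{-r-C}\,\frac{s^r(r-C)^r}{r!}\ge\frac{cs^r}{\sqrt r}.$$
Hence $Z\ge s^rR^{-C}$, and $2\log_+(1/Z)\le C\mathcal N+C\ell$. This proves bound (ii). ∎

### Proof of the upper bound in Theorem 3.1

If $\mathcal E=\omega_d\lambda\ell^d$, use choice (ii). Otherwise $\lambda\ge R^{1-\eta}$, so
$$R\max\{R,\lambda+\sigma^2\}\le R^\eta\cdot\lambda R\cdot(1+\sigma^2R).$$
Choice (i) then gives $(1+O(\eta))R\log(\lambda R)+C\mathcal N$. In both cases, Proposition 3.7 and $\log\Theta=o(\mathcal E+\mathcal N)$ complete the proof. ∎

## Appendix F. Fixed Resolution: Proof of Theorem 3.2

Constants here may depend on all the fixed parameters, but not on $\lambda$.

**Upper bound.** For $j\ge3$, the joint cumulant of $\hat y(k_1),\dots,\hat y(k_j)$ is
$$\lambda\,\mathbb E[g^j]\,\hat\rho(k_1+\dots+k_j)\prod_l\hat a(k_l).$$
The vector $(y-\mathbb Ey)/\sqrt\lambda$ has bounded moments of every fixed order. So sample cumulants of order $j$ have error $O_{\mathbb P}(\lambda^{j/2}/\sqrt p)$, uniformly in $(a,\rho)$.

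On the finite set $\Omega$ we have $|\hat a|\ge c$. The recursion of Phase 1 therefore recovers $\hat a$ with error $O_{\mathbb P}(\sqrt{\lambda/p})$, and the sample mean recovers $\hat\rho(0)$. Write $\xi=k_1+\dots+k_r$, and divide the corresponding cumulant by $\prod_l\hat a(k_l)$ and by the cumulant at $(0,\dots,0)$. This recovers $\hat\rho(\xi)/\hat\rho(0)$ with error $O_{\mathbb P}(\lambda^{r/2-1}/\sqrt p)$. Thus $C\lambda^{r-2}$ frames suffice.

**Lower bound.** Choose $\xi\in\Gamma$ with $|\xi|\le R$ that is not a sum of fewer than $r$ elements of $\Omega$. Replace $R_0t_1$ by $\xi\cdot t$ in (2) and (9).

Since $\rho_\theta\ge1/2$, the construction of Section D.2 provides $2r$ groups of intensity $c\lambda$, with $q=1$. By (11), except with probability $Ce^{-c\lambda}$, each supplies a $(0,C\lambda^{-1/2})$-layer.

On this event, expand $\Phi(v)=\mathbb E[F_i(y+v)\mid\mathcal G]$ at $v=0$ to order $2r-1$, and set $v=g\kappa_t$. The terms of order less than $r$ contain neither of the frequencies $\pm\xi$. Bound the other terms by (8), and bound the remainder by (8) and $|F_i|\le1$. This gives
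$$\Big|\int\cos(\xi\cdot t)\,\mathbb EF_i(y+g\kappa_t)\,dt\Big|\le C\lambda^{-r/2}\|F_i(y)\|_{L^2}+C\lambda^{-r}.$$
Insert this into (9) and use $\sum_i\|F_i(y)\|_{L^2}^2\le1$. Success requires
$$\tfrac12\le C\big(\sqrt p\,\lambda^{1-r/2}+p\,\lambda^{1-r}\big),$$
and hence $p\ge c\lambda^{r-2}$. ∎
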